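# Real Separation of Latent-Source Representations with Rare Shocks by Cumulants of Square-Root Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which cumulant order rules out the opposite causal arrow in a bivariate linear non-Gaussian model with $m$ independent latent confounders. The known rank criteria apply to generic source cumulants and need an order above $m+1$. We show that order $O(\sqrt m)$ is enough for suitable rare jump shocks, even though the competing representation may use arbitrary source laws.

Let $K^\flat(m)\sim\sqrt{6m}$ be the least even $L$ with $L(L+3)\ge 6(m+3)$, and let $m\ge3$, $m\ne6$. Consider two-point shocks with generic loading slopes, jump sizes in a suitable open set, and small jump probabilities. Their cumulants through order $K^\flat(m)$ determine the number of sources, the loading lines and the source laws among all real independent-source representations. The opposite arrow is then excluded for every number of confounders. This order is exact: below it, almost every model with finitely supported shocks has a reverse representation with $m+1$ confounders.

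If the competitor has at most $m$ confounders, order $2\lceil\sqrt{m+3}\rceil$ excludes it on a Euclidean-open parameter set, for any distinct nonzero slopes.

## 1 Introduction

Independent non-Gaussian shocks make a linear causal arrow identifiable [Shimizu et al., 2006]. Under faithfulness this remains true with latent confounders, provided that the whole distribution is known [Eriksson and Koivunen, 2004; Hoyer et al., 2008; Salehkaleybar et al., 2020]. Cumulant methods use finitely many features of the distribution. High cumulants are hard to estimate, so the order that such a method needs is a basic measure of its cost.

For two observed variables and $m$ middle source slots (latent confounders), Theorem 1 of CausalSmith [2026] shows that order $2m+2$ generically recovers the loading slopes and excludes a reverse representation with the same $m$. The lowest order that we know in the literature is that of Schkoda et al. [2024],
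$$m+\big\lceil(1+\sqrt{8m+17})/2\big\rceil,$$
which is also used by Cai and Hara [2026]. These results rest on polynomial identities among cumulants. No such identity exists at orders $L\le m+1$, because $m+2$ distinct loading lines then span the whole cumulant space.

**Econometric target and decision.** An arrow can still be rejected at those orders, since the source cumulants of a representation must belong to real random variables. We reject the reverse arrow when no real reverse representation reproduces the truncated cumulants. Our hypotheses concern the true model only. Competing sources need only be independent with finite $L$-th moments.

**Contributions.**

- Theorem 1 gives recovery and separation at order $K^\flat(m)\sim\sqrt{6m}$, for $m\ge3$, $m\ne6$ and generic slopes. The true shocks are rare two-point jumps with sizes in an open set. The number of confounders is not an input, and the source laws are recovered too.
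- Theorem 2 shows that, at any lower order, these conclusions fail for almost every model with finitely supported shocks.
- Theorem 3 covers all distinct nonzero slopes and generic jump sizes. It allows $s\le(m+2)/2$ rare jumps per shock, at order $2\lceil\sqrt{2s(m+2)}\rceil$.
- Theorem 4 keeps $m$ fixed for the competitor. At order $2\lceil\sqrt{m+3}\rceil$ it gives separation on an open subset of the full parameter space. That set includes arbitrary background noise with finite moments, overlaid with suitable large rare jumps.

The earlier theorems cover generic source cumulants and ours do not. Proposition 5 shows that some restriction on the shocks is unavoidable at orders $L\le m$.

**Table 1: Comparison with the closest cumulant-based results**

| Work | True shocks | Conclusion | Order for $m=10,\ 100,\ 1000$ |
|---|---|---|---|
| Chen et al. [2025] | nonzero cumulants | direction by a rank condition | 23, 203, 2003 |
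| CausalSmith [2026], Theorem 1 | generic cumulants | slopes; no reverse model with the same $m$ | 22, 202, 2002 |
| Schkoda et al. [2024] | generic cumulants | slopes and direction by a rank condition | 16, 115, 1046 |
| Theorem 3, $s=1$ | rare jumps, generic sizes | slopes and laws; no real reverse model | 10, 30, 90 |
| Theorem 1 | rare jumps, open set of sizes | slopes and laws; no real reverse model | 8, 24, 78 |
| Theorem 4 | open set of cumulants | no real reverse model with the same $m$ | 8, 22, 64 |

**A ten-middle-slot interpretation.** Take $m=10$ and $L=8$. Every vector of the 42 cumulants has a preimage under the reverse polynomial map. For the models of Theorem 1, none of these preimages can be realized by random variables, and allowing more confounders does not help.

Our method certifies a discrete measure by a nonnegative polynomial that vanishes on its atoms. This idea is standard in the truncated moment problem [Curto and Fialkow, 1991; di Dio and Schmüdgen, 2017a] and in super-resolution [Candès and Fernandez-Granda, 2014]. Interpolation at double points is used for related purposes by Blekherman et al. [2015] and di Dio and Schmüdgen [2017b]. Anderson et al. [2014] relate Poisson sources to mixtures, and Anandkumar et al. [2014] treat sparse sources by tensor methods.

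The difficulty here is that cumulants are nonlinear in the source laws, and a competitor can split one shock among arbitrarily many sources. Lemma 2 overcomes this. To construct certificates we use sums of two squares [Choi et al., 1980], rescaling in the manner of Viro [1984], and the node smoothing of Brusotti [1921].

## 2 Setup and assumptions

### 2.1 The forward model

**Assumption 1** (Forward model). *The observed vector is*
$$(X,Y)^\top=\sum_{j=0}^{m+1}u_jS_j,\qquad u_0=(1,\gamma),\quad u_j=(1,\rho_j)\ \ (1\le j\le m),\quad u_{m+1}=(0,1).$$
*The shocks $S_j$ are independent, centered and non-Gaussian, with finite $L$-th moments. Constants count as Gaussian.*

**Assumption 2** (Admissible slopes). *The numbers $\gamma,\rho_1,\dots,\rho_m$ are distinct and nonzero.*

Assumption 2 also holds on the loci of CausalSmith [2026]. It says that the loading lines are distinct and that none is horizontal. Exchanging $X$ and $Y$ gives the mirror image of every result below.

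For a random vector $Z$ in $\mathbb R^2$, let $T_L(Z)\in\mathbb R^{q_L}$ collect its joint cumulants of orders $2,\dots,L$, where $q_L=L(L+3)/2-2$. The parameter $\theta$ of a forward model consists of its slopes and its source cumulants of these orders. We write $F^{\rm right}_{m,L}$ for the set of real parameters that arise from such models, and $\Phi^{\rm right}_{m,L}(\theta)=T_L(X,Y)$.

### 2.2 Competing representations

**Definition 1** (Source representation). *A source representation of $t\in\mathbb R^{q_L}$ is a finite family of independent, centered, nonconstant random vectors $Z_i$ with finite $L$-th moments and $T_L(\sum_iZ_i)=t$, in which each $Z_i$ takes values in a line $\ell_i$ through the origin. It is a reverse representation with $m'$ middle slots if it has $m'+2$ non-Gaussian terms on distinct lines, one of which is the horizontal axis.*

A general source representation may contain Gaussian terms and may repeat lines. Every real feasible point of the reverse fiber in CausalSmith [2026] gives a reverse representation.

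**Definition 2** (Rigidity). *A forward model is $L$-rigid if every source representation of $T_L(X,Y)$ has exactly $m+2$ terms which, after relabelling, have the laws of $u_0S_0,\dots,u_{m+1}S_{m+1}$.*

### 2.3 Jump shocks

**Definition 3** (Jump shock). *A shock with $s$ jumps is the centered version of a variable that takes distinct nonzero values $r_1,\dots,r_s$ with probabilities $p_1,\dots,p_s>0$, and equals $0$ with probability $1-\sum_hp_h>0$. For $s=1$ we call it a two-point shock.*

Every centered nonconstant law with finite support has this form.

**Definition 4** (Threshold order).
$$K^\flat(m)=\min\{L\text{ even}:L(L+3)\ge6(m+3)\}=2\big\lceil(\sqrt{24m+81}-3)/4\big\rceil .$$

Equivalently, $K^\flat(m)$ is the first even order at which $q_L>3(m+2)$.

## 3 Main results

**Theorem 1** (Recovery and separation at square-root order). *Let $m\ge3$, $m\ne6$ and $L=K^\flat(m)$. For every admissible slope vector outside a proper algebraic subset of $\mathbb R^{m+1}$, there are a nonempty open set $\mathcal R\subset(\mathbb R\setminus\{0\})^{m+2}$ and constants $\varepsilon,C>0$ with the following properties. Take any forward model with these slopes and two-point shocks whose jump sizes lie in $\mathcal R$ and whose jump probabilities are at most $\varepsilon$. Put $t=T_L(X,Y)$.*

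- ***(Recovery.)*** *The model is $L$-rigid.*
- ***(Separation.)*** *The vector $t$ has no reverse representation, with any number of middle slots.*
- ***(Stability.)*** *If $\|t'-t\|\le\varepsilon$, every source representation of $t'$ satisfies*
$$\sum_i\mathbb E|Z_i|^2\,\min_j\sin^2\angle(\ell_i,u_j)\le C\|t'-t\|.$$

*The same $\mathcal R,\varepsilon,C$ work for all sufficiently close slope vectors.*

The stability clause bounds the variance of the horizontal source in any reverse representation of a nearby vector. The bound is linear in the perturbation and does not depend on the number of confounders. The next result shows that the order cannot be lowered.

**Theorem 2** (Sharpness). *Let $m\ge3$ and $2\le L<K^\flat(m)$, and fix the number $s_j\ge1$ of jumps of each shock. For Lebesgue-almost every choice of slopes, jump sizes and jump probabilities, $T_L(X,Y)$ has a reverse representation with $m+1$ middle slots. It can be chosen so that only the horizontal source has a zero loading.*

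Hence, for $m\ge3$ and $m\ne6$, $K^\flat(m)$ is exactly the first order at which one of these families contains a positive-measure set of rigid models. The same is true of models that admit no reverse representation.

A somewhat larger order covers every admissible slope vector and generic jump sizes.

**Theorem 3** (All slopes and several jumps). *Let $m\ge1$, $1\le s\le(m+2)/2$ and $L=2\lceil\sqrt{2s(m+2)}\rceil$. Fix any admissible slope vector, and let each shock have $s$ jumps. For all jump sizes outside a proper algebraic subset of $\mathbb R^{s(m+2)}$, there are $\varepsilon,C>0$ such that the three clauses of Theorem 1 hold whenever all jump probabilities are at most $\varepsilon$.*

When the competitor's source count is fixed, separation does not require discrete shocks.

**Theorem 4** (Separation on open sets). *Let $m\ge1$ and $L=2\lceil\sqrt{m+3}\rceil$. Fix any admissible slope vector. Fix $\alpha>0$ smaller than half of every angle between two of the lines spanned by $u_0,\dots,u_{m+1},(1,0)$. There are nonzero numbers $r_0,\dots,r_{m+1}$, an arbitrarily small $\varepsilon>0$, and a set $O\subset F^{\rm right}_{m,L}$, open in the ambient Euclidean space, such that:*

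- ***(Arbitrary background noise.)*** *Let $W_j$ be any centered variables with finite $L$-th moments, possibly zero. Let $N_j$ be Poisson variables with mean $\varepsilon$, and let all these variables be independent. For all large $R$, the model with the given slopes and shocks $S_j=W_j+Rr_j(N_j-\varepsilon)$ has its parameter in $O$.*
- ***(Localization.)*** *For $\theta\in O$ and each $j$, every source representation of $\Phi^{\rm right}_{m,L}(\theta)$ has a term whose line is within angle $\alpha$ of $u_j$.*
- ***(Separation.)*** *For $\theta\in O$, the vector $\Phi^{\rm right}_{m,L}(\theta)$ has no reverse representation with at most $m$ middle slots.*

The last result records two limits on Theorem 4.

**Proposition 5.** *Let $L\ge2$ and fix any admissible slope vector.*

- ***(Infinitely divisible shocks.)*** *If $L(L+5)\le2m+4$, every forward model with infinitely divisible shocks has a reverse representation with $m$ middle slots at order $L$.*
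- ***(Generic separation fails.)*** *If $L\le m$, such a reverse representation exists throughout a Euclidean-open subset of $F^{\rm right}_{m,L}$ that contains parameters with the given slopes.*

Poisson shocks are infinitely divisible. Within that class, the first order at which some model excludes reverse representations with $m$ middle slots therefore lies between $\sqrt{2m}-3$ and $2\lceil\sqrt{m+3}\rceil$.

## 4 Discussion and extensions

### 4.1 Interpretation

The two growth rates reflect two parameter counts. A rank condition treats each source cumulant as a free unknown, so orders up to $m+1$ place no restriction on the slopes. A two-point shock has only three parameters, while the number of cumulants grows like $L^2/2$. The count $3(m+2)<q_L$ suggests the order $\sqrt{6m}$ for a researcher who *assumes* two-point shocks. Theorem 1 shows that, for suitable rare shocks, this assumption need not be imposed, because the cumulants themselves force it on every competitor.

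Rigidity recovers the sources as an unordered family. It does not say which finite slope is the direct effect $\gamma$. That ambiguity persists even when the whole distribution is known [Salehkaleybar et al., 2020].

### 4.2 Limitations and future work

The admissible jump probability depends on $m$, the slopes and the jump sizes. We do not quantify it, and it may be very small. The results concern population cumulants and provide no sample-size bound.

Exact recovery does not extend to the open set of Theorem 4. If $L\le m+1$ and the shocks have infinite support, Lemma 5 moves the slopes without changing the cumulants.

Three questions remain open here: the exact threshold for $m\in\{1,2,6\}$, the best constant in Theorem 4, and whether the first clause of Proposition 5 holds at order $c\sqrt m$ without infinite divisibility.

# Appendices

## A Cited inputs and auxiliary lemmas

We use the following published results.

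- **(I1)** Real numbers $\mu_0=1,\mu_1,\dots,\mu_L$ with $(\mu_{a+b})_{0\le a,b\le\lfloor L/2\rfloor}$ positive definite are the moments of a finitely supported law [Curto and Fialkow, 1991].
- **(I2)** Subsets $C_1,\dots,C_N$ of a finite-dimensional vector space have linearly independent representatives if the union of any $h$ of them spans a space of dimension at least $h$ [Rado, 1942].
- **(I3)** Let $L\ge3$ and $(L,\nu)\ne(4,5)$. Vanishing together with the gradient at $\nu$ general points of $\mathbb C^2$ imposes $\min\{3\nu,\binom{L+2}2\}$ independent conditions on polynomials of degree at most $L$ [Alexander and Hirschowitz, 1995].
- **(I4)** Let $\nu\le L(L+3)/6$, $\nu\le(L-1)(L-2)/2$ and $(L,\nu)\ne(6,9)$. Then $\nu$ general points of $\mathbb P^2(\mathbb C)$ are the nodes of an irreducible curve of degree $L$ with no other singularities [Arbarello and Cornalba, 1981; see also Treger, 1989].
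- **(I5)** The variety $V_{L,\nu}$ of irreducible complex plane curves of degree $L$ with exactly $\nu$ nodes and no other singularities is irreducible [Harris, 1986].

**Notation.** Let $\mathcal P$ be the space of real polynomials $f$ on $\mathbb R^2$ with $\deg f\le L$ and $f(0)=0$. Let $\mathcal P_2$ be the subspace on which also $\nabla f(0)=0$. We identify $T_L(Z)$ with the functional on $\mathcal P_2$ that sends each monomial to the corresponding cumulant. Put
$$e_a(f)=f(a),\qquad (y\cdot\nabla e_a)(f)=y\cdot\nabla f(a),\qquad M_Z(f)=\mathbb Ef(Z),\qquad \omega(x)=|x|^2+|x|^L .$$
Taking the formal logarithm of the moment series gives
$$T_L(Z)=M_Z+H(M_Z)\quad\text{on }\mathcal P_2, \tag{1}$$
where $H:\mathcal P^*\to\mathcal P_2^*$ is a polynomial map with no constant or linear term. The second term of the logarithm gives
$$H\Big(\sum_a\pi_ae_a\Big)=-\frac12\sum_{a,b}\pi_a\pi_b\,(e_{a+b}-e_a-e_b)+\text{terms of degree}\ge3\text{ in }\pi. \tag{2}$$

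**Lemma 1** (Moment bound). *Let $L$ be even, and let $(Z_i)$ be a source representation of $t$ with $\|t\|\le1$. Then, with $C$ depending only on $L$,*
$$\sum_i\mathbb E\,\omega(Z_i)\le C\|t\|,\qquad\Big\|\sum_iM_{Z_i}-t\Big\|_{\mathcal P_2^*}\le C\|t\|^2 .$$

*Proof.* Variances add, which handles $|x|^2$. Let $U_i$ be one fixed coordinate of $Z_i$, and let $(U_i')$ be an independent copy of the family. Jensen's inequality and the nonnegativity of all terms in the expansion of a sum of symmetric variables give
$$\sum_i\mathbb EU_i^L\le\sum_i\mathbb E(U_i-U_i')^L\le\mathbb E\Big(\sum_i(U_i-U_i')\Big)^L\le2^L\,\mathbb E\Big(\sum_iU_i\Big)^L .$$
The last moment is a polynomial in $t$ with no constant term. This proves the first bound. Since $Z_i$ is centered, $\|M_{Z_i}\|\le C\,\mathbb E\omega(Z_i)$. The second bound now follows from (1) and additivity of cumulants. ∎

**Definition 5** (Regular configuration). *Let $A=\bigcup_jA_j$, where the $A_j$ are nonempty finite sets of nonzero points on distinct lines $\mathbb Ru_j$. For even $L$, call $A$ regular if:*

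- ***(Certificate.)*** *Some $P\in\mathcal P_2$ is nonnegative, has zero set $A\cup\{0\}$, has positive definite Hessian at each zero, and has a positive definite homogeneous part of degree $L$.*
- ***(Independence.)*** *The $3|A|$ functionals $f(a),\partial_1f(a),\partial_2f(a)$, $a\in A$, are linearly independent on $\mathcal P_2$.*
- ***(No coincident sums.)*** *If $a,b\in A_j$, then $a+b\notin A_j\cup\{0\}$.*

**Lemma 2** (Rigidity of rare jumps). *Let $A$ be regular. There are $\varepsilon,C>0$ with the following property. Let $J_j$ be independent, with $J_j=a$ with probability $p_a\in(0,\varepsilon]$ for each $a\in A_j$, and $J_j=0$ otherwise. Put $t=T_L(\sum_jJ_j)$. Then every source representation of $t$ consists, up to order, of terms distributed as the $J_j-\mathbb EJ_j$, and the stability inequality of Theorem 1 holds. All configurations near $A$ are regular, and the same constants work for them.*

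*Proof.* Let $(Z_i)$ represent $t'$, where $\eta=\|t'-t\|\le\varepsilon$. The constants $c,C$ and those in $O(\cdot)$ depend only on $A$, $P$ and $L$. In particular they do not depend on $\varepsilon$ or on the number of terms. We take $\varepsilon$ small.

1. **Neighborhoods.** Choose $\beta>0$ so that the closed balls of radius $2\beta$ around $A\cup\{0\}$ are disjoint, and so that no line through the origin meets the $\beta$-balls around points of two different sets $A_j$. The certificate satisfies $P\le C\omega$ and
$$|x-a|^2\le CP(x)\ \text{ if }|x-a|\le2\beta,\ a\in A;\qquad\omega(x)\le CP(x)\ \text{ if }\operatorname{dist}(x,A)\ge\beta/2. \tag{3}$$
Also $P(a+b)\ge c$ for $a,b\in A_j$, because $a+b$ is not a zero of $P$.

2. **Grouping and recentering.** Let $G_{ia}=\{|Z_i-a|\le\beta\}$ and $\pi_{ia}=\Pr(G_{ia})$. Let $G_{i0}$ be the complement of $\bigcup_aG_{ia}$. Each $Z_i$ lies on a line, so the indices can be partitioned into groups $I_j$ such that $\pi_{ia}=0$ for $i\in I_j$ and $a\notin A_j$.

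   For $i\in I_j$ write $\pi_i=(\pi_{ia})_{a\in A_j}$, and use the $\ell^1$ norm for such vectors. Since $\|t'\|\le C\varepsilon$, Lemma 1 gives $\sum_i\mathbb E\omega(Z_i)\le C\varepsilon$ and hence $\sum_i|\pi_i|\le C\varepsilon$. Put
$$b_i=\mathbb E[Z_i\mid G_{i0}],\qquad\tilde Z_i=Z_i-b_i .$$
As $Z_i$ is centered, $|b_i|\le C|\pi_i|\le\beta/2$. The vector $\tilde Z_i$ lies on $\ell_i$, has the same $T_L$ as $Z_i$, and satisfies $\mathbb E[\tilde Z_i;G_{i0}]=0$.

3. **Expansion of one term.** Define
$$D_i=\mathbb EP(\tilde Z_i),\qquad y_{ia}=\mathbb E[\tilde Z_i-a;G_{ia}],\qquad y_i=(y_{ia})_{a\in A_j}.$$
Then $0\le D_i\le C\varepsilon$. The first inequality in (3) applies to $\tilde Z_i$ on $G_{ia}$, and the second applies on $G_{i0}$. Cauchy–Schwarz gives $|y_i|^2\le C|\pi_i|D_i$.

   Expand $f\in\mathcal P$ to first order at $a$ on $G_{ia}$, and at $0$ on $G_{i0}$. The linear term on $G_{i0}$ has mean zero, and (3) bounds all remainders by $C\|f\|P(\tilde Z_i)$. Hence
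$$M_{\tilde Z_i}=\sum_{a\in A_j}(\pi_{ia}e_a+y_{ia}\cdot\nabla e_a)+R_i,\qquad\|R_i\|\le CD_i,\qquad R_i(P)=D_i .$$
The last identity holds because $P$ and $\nabla P$ vanish on $A$.

   Let $g_j(\pi)=H(\sum_{a\in A_j}\pi_ae_a)$. Let $B_j(\pi)y$ be the derivative of $H$ at $\sum\pi_ae_a$ in the direction $\sum y_a\cdot\nabla e_a$. Then $B_j$ is polynomial and $B_j(0)=0$. All parts of $M_{\tilde Z_i}$ are $O(\varepsilon)$, and $|y_i|^2=O(\varepsilon D_i)$. Therefore
$$H(M_{\tilde Z_i})=g_j(\pi_i)+B_j(\pi_i)y_i+O(\varepsilon D_i). \tag{4}$$

4. **The cost of splitting a shock.** Let $\bar\pi_j$ and $\bar y_j$ be the sums of $\pi_i$ and $y_i$ over $I_j$, and put $D=\sum_iD_i$. Define
$$\Gamma_j=\sum_{i\ne i'\in I_j}|\pi_i||\pi_{i'}|=\sum_{i\in I_j}|\pi_i|\,|\bar\pi_j-\pi_i|,$$
$$\Xi_j=\frac12\sum_{i\ne i'\in I_j}\ \sum_{a,b\in A_j}\pi_{ia}\pi_{i'b}\,(e_{a+b}-e_a-e_b).$$
By Step 1, $\|\Xi_j\|\le C\Gamma_j$ and $\Xi_j(P)\ge c\,\Gamma_j$.

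   Expand each monomial of $g_j(\bar\pi_j)$ and subtract the products in which all indices $i$ agree. In degree two, (2) shows that what remains is $-\Xi_j$. In degree $d\ge3$ it is $O(|\bar\pi_j|^{d-2}\Gamma_j)$. Thus
$$\sum_{i\in I_j}g_j(\pi_i)=g_j(\bar\pi_j)+\Xi_j+O(\varepsilon\Gamma_j). \tag{5}$$
Since $B_j$ is Lipschitz near zero, Cauchy–Schwarz gives
$$\Big\|\sum_{i\in I_j}B_j(\pi_i)y_i-B_j(\bar\pi_j)\bar y_j\Big\|\le C\sum_{i\in I_j}|\bar\pi_j-\pi_i|\sqrt{|\pi_i|D_i}\le C\sqrt{\varepsilon\,\Gamma_jD}. \tag{6}$$

5. **Comparison with the true model.** Write $p_j=(p_a)_{a\in A_j}$, so that $t=\sum_ap_ae_a+\sum_jg_j(p_j)$. Put
$$\Gamma=\sum_j\Gamma_j,\qquad\xi=\sum_j\big(|\bar\pi_j-p_j|+|\bar y_j|\big),\qquad\Lambda=\sum_{a\in A}\big((\bar\pi_a-p_a)e_a+\bar y_a\cdot\nabla e_a\big).$$
Both $g_j(\bar\pi_j)-g_j(p_j)$ and $B_j(\bar\pi_j)\bar y_j$ are $O(\varepsilon\xi)$. Combining (1) with (4)–(6),
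$$t'-t=\Lambda+\sum_iR_i+\sum_j\Xi_j+O\big(\sqrt\varepsilon\,(\xi+D+\Gamma)\big). \tag{7}$$
Evaluate (7) at $P$. Since $\Lambda(P)=0$,
$$D+c\,\Gamma\le C\eta+C\sqrt\varepsilon\,(\xi+D+\Gamma).$$
Independence gives $\|\Lambda\|\ge c\,\xi$ on $\mathcal P_2$, so (7) also gives
$$c\,\xi\le\eta+C(D+\Gamma)+C\sqrt\varepsilon\,(\xi+D+\Gamma).$$
Insert the first estimate in the second. For small $\varepsilon$ the error terms can be absorbed, and
$$\xi+D+\Gamma\le C\eta. \tag{8}$$

6. **Conclusions.** Suppose $\eta=0$. Then $\Gamma_j=0$ and $\bar\pi_j=p_j$. So exactly one index in $I_j$ has $\pi_i\ne0$, and that index has $\pi_i=p_j$. Since $D=0$, (3) forces $\tilde Z_i=a$ on $G_{ia}$ and $\tilde Z_i=0$ on $G_{i0}$, almost surely. The distinguished term thus has the law of $J_j-\mathbb EJ_j$. Any other term would be constant, so there is none.

   For general $\eta$, put $d_i=\min_j\sin\angle(\ell_i,u_j)$. On $G_{ia}$ we have $|\tilde Z_i|\le C$ and $|\tilde Z_i-a|\ge|a|d_i$. Together with (3), this gives $d_i^2|\tilde Z_i|^2\le CP(\tilde Z_i)$ almost surely. Since $\mathbb E|Z_i|^2\le\mathbb E|\tilde Z_i|^2$, the stability inequality follows from (8).

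7. **Uniformity.** Independence and the condition on sums persist for $A'$ near $A$. By independence, there is $P'\in\mathcal P_2$ near $P$ that vanishes with its gradient on $A'$. It remains uniformly strictly convex near its prescribed zeros, and it exceeds $c(1+|x|)^L$ elsewhere. So $P'$ is a certificate. The bounds in Step 1 and the bound $\|\Lambda\|\ge c\,\xi$ hold uniformly near $(A,P)$, and hence so does the rest of the proof. ∎

**Lemma 3** (Zeros on prescribed lines). *Let $k\ge2$, and take any $k^2-1$ distinct real lines through the origin. There are real polynomials $f,g$ of degree $k$, with coprime leading forms, whose common complex zeros are the origin and one nonzero real point on each line. All these zeros are simple. For each of them, some real polynomial of degree at most $2k-2$ equals $1$ there and $0$ at the others.*

*Proof.* A bar denotes conjugation of coefficients. Divide the lines into groups $\mathcal L_e$ of size $2e+1$, for $1\le e\le k-1$. Let $Q_e$ be the product of real linear forms defining the lines in $\mathcal L_e$.

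1. **A chain of forms.** We construct complex forms $F_e$ of degree $e$, with $F_e$ and $\bar F_e$ coprime, such that $\operatorname{Im}(F_{e+1}\bar F_e)=Q_e$. Start with $F_1=x_1+\mathrm ix_2$.

   The map $G\mapsto\operatorname{Im}(G\bar F_e)$ sends complex forms of degree $e+1$ to real forms of degree $2e+1$. These spaces have real dimensions $2e+4$ and $2e+2$. By coprimality, its kernel consists of the products of $F_e$ with real linear forms. The kernel has dimension two, so the map is onto.

   The form $F_e$ has no nonzero real zero. By adding a general element of the kernel, we may therefore choose a preimage $F_{e+1}$ of $Q_e$ that vanishes on no line of $\mathcal L_e$. A common linear factor of $F_{e+1}$ and $\bar F_{e+1}$ would divide $Q_e$, which this choice excludes.

2. **Joining the forms.** Choose a unit vector $v$ on each line. If $v$ belongs to $\mathcal L_e$, then $z_v^0=-F_e(v)/F_{e+1}(v)$ is real and nonzero. With unknown complex forms $G_1,\dots,G_k$ and real numbers $z_v$, consider the equations
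$$E_v:=\sum_{d=1}^k\tau^{(d-e)(d-e-1)/2}\,z_v^{\,d-e}\,G_d(v)=0\qquad(v\text{ in }\mathcal L_e).$$
At $\tau=0$ they read $G_e(v)+z_vG_{e+1}(v)=0$, and $(F_d,z_v^0)$ solves them.

   Their differential at this solution is block triangular. After multiplication by $\overline{F_e(v)}$, the diagonal block for $\mathcal L_e$ is
$$(\dot G_{e+1},\dot z)\longmapsto\Big(z_v^0\,\dot G_{e+1}(v)\overline{F_e(v)}+\dot z_v\,F_{e+1}(v)\overline{F_e(v)}\Big)_v .$$
Its imaginary parts can be prescribed, by the surjectivity in Step 1 and interpolation on $2e+1$ lines. Its real parts can then be prescribed through $\dot z$. The implicit function theorem gives nearby solutions for small $\tau>0$.

   Put $F=\sum_d\tau^{d(d-1)/2}G_d$. Then $F(0)=0$ and
$$F(\tau^{-e}z_vv)=\tau^{-e(e+1)/2}z_v^e\,E_v=0 .$$
The polynomials $f=\operatorname{Re}F$ and $g=\operatorname{Im}F$ have coprime leading forms and $k^2$ distinct common zeros. By Bézout's theorem these are all their common zeros, and each is simple.

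3. **Separators.** For a common zero $a$, write $(f,g)^\top=N(x)(x-a)$, where the entries of the matrix $N$ have degree at most $k-1$. At $a$, $\det N$ is the nonzero Jacobian. At any other common zero $b$, $N(b)$ annihilates $b-a$, so $\det N(b)=0$. Normalize $\det N$. ∎

**Lemma 4** (Regular configurations at the threshold). *Let $L=2k\ge6$ and $\nu=n+1\le L(L+3)/6$, with $(L,\nu)\ne(6,9)$. Arbitrarily close to any $n$ distinct lines through the origin there are $n$ lines carrying a regular configuration with one point on each.*

*Proof.* The hypotheses give $\nu<k^2\le(L-1)(L-2)/2$.

1. **A reducible starting curve.** Extend the given lines to $k^2-1$ lines and apply Lemma 3. Perturb $F=f+\mathrm ig$ slightly so that it defines a smooth complex projective curve. The simple real zeros persist. Label them $b_1,\dots,b_{k^2}$, with $b_1$ near the origin and $b_2,\dots,b_\nu$ near the points on the given lines. The projective curve of $P_0=F\bar F=f^2+g^2$ has two smooth components of degree $k$. Its only singularities are nodes at the $b_i$.

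2. **Coordinates for smoothing.** A complex polynomial $P$ of degree $L$ near $P_0$ has a unique critical point $b_i(P)$ near $b_i$, and it is nondegenerate. The critical values $\mu_i(P)=P(b_i(P))$ are holomorphic, and they are real for real $P$. Their differentials at $P_0$ are the evaluations at the $b_i$, which are independent by the separator construction in Lemma 3. Complete the $\mu_i$ to local coordinates that commute with conjugation, and work in a small polydisc centered at $P_0$.

   By compactness, the singular points of the projective curve of $P$ are exactly the $b_i(P)$ with $\mu_i(P)=0$, and they are nodes. Having a factor of a given degree is a closed condition. So a reducible curve in the polydisc has two components of degree $k$, and therefore has $k^2$ nodes.

3. **Independent nodes.** Let $\Sigma$ be the sub-polydisc $\mu_1=\dots=\mu_\nu=0$. By Step 2, the part of $\Sigma$ where the other $\mu_i$ are nonzero is a nonempty Euclidean-open subset of the cone over $V_{L,\nu}$.

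   The curves of $V_{L,\nu}$ whose nodes impose $3\nu$ independent conditions in degree $L$ form a Zariski-open subset. It is nonempty by (I3) and (I4), and hence Euclidean-dense by (I5). So some $3\nu\times3\nu$ minor of the matrix of values and gradients of monomials at $b_1(P),\dots,b_\nu(P)$ is a nonzero holomorphic function on $\Sigma$.

   Such a function cannot vanish on a nonempty open set of real points. We may therefore choose a real $P\in\Sigma$, arbitrarily close to $P_0$, at which this minor is nonzero and $\mu_i(P)>0$ for all $i>\nu$.

4. **Positivity.** Near each $b_i$, this $P$ is strictly convex with minimum $\mu_i(P)$. Elsewhere it exceeds $c(1+|x|)^L$, as $P_0$ does. Its real zeros are thus $b_1(P),\dots,b_\nu(P)$. Translate $b_1(P)$ to the origin. The remaining zeros have a certificate, satisfy independence, and lie on lines close to the given ones. The condition on sums is automatic with one point per line. ∎

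**Lemma 5** (Flexibility). *Suppose that $t$ has a source representation on distinct lines $\ell_1,\dots,\ell_N$, in which at least $L+1$ terms have infinite support. Let $t'$ be sufficiently close to $t$, let each $\ell_i'$ be sufficiently close to $\ell_i$, and add any finite set of further lines. Then $t'$ has a source representation with exactly one non-Gaussian term on each of these lines.*

*Proof.* Rotate each term to its new line, and put a very small two-point variable on each further line. The cumulants now differ only slightly from $t'$.

For $r\le L$, the $r$-th tensor powers of $L+1$ distinct directions span the symmetric tensors of order $r$, uniformly for nearby directions. The difference can therefore be removed by small changes to the scalar cumulants of $L+1$ terms with infinite support. Their Hankel moment matrices are positive definite and remain so. By (I1), the new cumulants belong to finitely supported laws. Replace any other term of infinite support by a finitely supported one in the same way. Nonconstant finitely supported laws are non-Gaussian. ∎

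## B Verification scope

The proofs have not been machine-checked. Theorem 1 uses (I3)–(I5), Theorem 2 uses (I1) and (I3), and Theorem 3 uses (I2). Theorem 4 and Proposition 5 use (I1). No result of CausalSmith [2026] is assumed.

## C Proofs of the main results

Put $n=m+2$.

*Proof of Theorem 1.* The pair $L=K^\flat(m)$, $\nu=m+3$ satisfies the hypotheses of Lemma 4. Indeed, $m\ge3$ gives $L\ge6$, and $(L,\nu)=(6,9)$ only for $m=6$.

Let $\mathcal G$ be the set of admissible slope vectors for which some $r_0,\dots,r_{m+1}$ make $\{r_ju_j\}$ regular. It is semialgebraic by the Tarski–Seidenberg theorem. It is also dense. To see this, apply Lemma 4 to any admissible lines, and make the last line exactly vertical by a linear map close to the identity. Invertible linear maps preserve regularity.

The complement of $\mathcal G$ is thus semialgebraic with empty interior, so it lies in a proper algebraic set. For slopes in $\mathcal G$, Lemma 2 gives recovery and stability, uniformly for nearby slopes and jump sizes. Separation follows from recovery, because no $u_j$ is horizontal. ∎

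*Proof of Theorem 2.* It suffices to treat the odd order $L=K^\flat(m)-1$. Put $\nu=m+3\ge6$. The even number $L-1\ge4$ fails the inequality in Definition 4, so $3\nu\ge\binom{L+1}2$. This implies $\nu\ge L+1$: for $L=5$ use $\nu\ge6$, and for $L\ge7$ use $\binom{L+1}2\ge3(L+1)$.

1. **Full rank at order $L-1$.** Let $\zeta$ consist of the jump sizes, the jump probabilities and the vectors $u_j$, now free in $\mathbb R^2$. The map $\zeta\mapsto T_{L-1}(\sum_ju_jS_j)$ is polynomial.

   By (I3), no nonzero polynomial of degree at most $L-1$ is singular at $\nu$ general real points. After an affine change of coordinates, these points are $0$ and $a_j=r_ju_j$, with $r_j\ne0$ and the $u_j$ in forward normalization.

   Give shock $j$ the jump $r_j$ with probability $\varepsilon$, and give its other jumps probability zero. By (1), the derivative in the first probability is $e_{a_j}+O(\varepsilon)$. The derivatives in $u_j$, divided by $\varepsilon r_j$, are $\nabla e_{a_j}+O(\varepsilon)$. For small $\varepsilon$ these span $\mathbb R^{q_{L-1}}$. Hence some maximal minor of the differential is a nonzero polynomial on the normalized parameter space. Fix an admissible model $\zeta_0$ outside its zero set, which is null.

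2. **Adding a horizontal source.** Put $u_{m+2}=(1,0)$. Along each of $u_0,\dots,u_{m+2}$, add an independent centered copy of $\tau^{-1}(N_j^+-N_j^-)$, where $N_j^\pm$ are independent Poisson variables with means $w_j^\pm\tau^L$. Its $r$-th cumulant is
$$\tau^{L-r}\big(w_j^++(-1)^rw_j^-\big).$$
The total cumulant vector through order $L$ is a polynomial $\Psi(\zeta,w,\tau)$. Since $L$ is odd, $\Psi(\zeta_0,\mathbf 1,0)$ is the cumulant vector $t$ of the given model.

   At this point the derivatives in $\zeta$ map onto the coordinates of orders below $L$. The derivatives in $w$ affect only order $L$, and they span that block because $\nu\ge L+1$. The implicit function theorem therefore solves $\Psi(\zeta,w,\tau)=t$ for small $\tau>0$, with $(\zeta,w)$ near $(\zeta_0,\mathbf 1)$.

3. **The reverse representation.** We now have $m+3$ terms of infinite support on distinct lines, exactly one of them horizontal. Lemma 5 makes all terms non-Gaussian. It also moves the vertical line, if there is one, while keeping the horizontal line fixed. ∎

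*Proof of Theorem 3.* Put $k=L/2$. Then $2\le k\le n$ and $k^2\ge2sn$.

1. **Lagrange polynomials.** Work in the dual of the polynomials of degree at most $k-1$ that vanish at $0$. Evaluations at the points of $h$ of the loading lines span a space of dimension
$$\phi(h)=\sum_{d=1}^{k-1}\min\{h,d+1\}.$$
This function is concave, $\phi(0)=0$, and $\phi(n)=k(k+1)/2-1\ge sn$. So $\phi(h)\ge sh$ for $0\le h\le n$.

   Apply (I2) to $s$ copies of the set of evaluations on each line. It gives $s$ points on each line whose evaluations are jointly independent. This property holds for all jump sizes outside a proper algebraic set. Enlarge that set so that $A=\{r_{jh}u_j\}$ also has no coincident sums.

   There are then polynomials $\lambda_a$ of degree at most $k-1$, indexed by $a\in A\cup\{0\}$, with $\lambda_a(b)=\mathbf 1_{\{a=b\}}$ on $A\cup\{0\}$. Taking $\lambda_0=1-\sum_{a\in A}\lambda_a$ makes their sum equal to $1$.

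2. **Regularity.** Define
$$P(x)=\sum_{a\in A\cup\{0\}}\lambda_a(x)^2|x-a|^2+\sum_{d=0}^k\Big(x_1^dx_2^{k-d}-\sum_{a\in A}a_1^da_2^{k-d}\lambda_a(x)\Big)^2 .$$
Both sums vanish on $A\cup\{0\}$. The first has no other zero, because the $\lambda_a$ sum to $1$, and it has positive definite Hessian at each zero. The second has a positive definite leading form of degree $2k$. So $P$ is a certificate.

   For $a\in A$, the products of $\lambda_a^2$ with affine functions lie in $\mathcal P_2$. They realize any value and gradient at $a$, and they vanish to second order at the other points. This proves independence, and Lemma 2 completes the proof. ∎

*Proof of Theorem 4.* Put $k=L/2$, so that $n\le k^2-1$. Extend the loading lines to $k^2-1$ lines and apply Lemma 3. Let $a_j=r_ju_j$ be the zero on the $j$-th loading line, and put $P=f^2+g^2\in\mathcal P_2$.

1. **Test polynomials.** Multiply the separator of $a_j$ by $|x|^2/|a_j|^2$. This gives $\chi_j\in\mathcal P_2$ that equals $1$ at $a_j$ and $0$ at the other zeros of $P$. On the union of all lines at angle at least $\alpha$ from $u_j$,
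$$\chi_j^2\le C\,P\,\omega. \tag{9}$$
Indeed, this closed set omits $a_j$. Near another nonzero zero $b$ of $P$, we have $\chi_j^2\le C|x-b|^2\le CP$ and $\omega\ge c$. Near the origin, $\chi_j^2\le C|x|^4$ and $P\omega\ge c|x|^4$. At infinity, $\chi_j^2\le C|x|^{2L}$ and $P\omega\ge c|x|^{2L}$. Compactness covers the rest.

2. **Localization.** Let $t_\varepsilon=\varepsilon\sum_je_{a_j}$, which is the cumulant vector of $\sum_ja_jN_j$. Suppose that $(Z_i)$ represents $t'$ with $\|t'-t_\varepsilon\|<\varepsilon^2$. For small $\varepsilon$, Lemma 1 gives
$$\sum_i\mathbb E\omega(Z_i)\le C\varepsilon,\qquad\sum_i\mathbb EP(Z_i)\le C\varepsilon^2,\qquad\sum_i\mathbb E\chi_j(Z_i)\ge\varepsilon-C\varepsilon^2 .$$
If no line $\ell_i$ were within angle $\alpha$ of $u_j$, then (9) and Cauchy–Schwarz would bound the last sum by $C\varepsilon^{3/2}$. This is impossible for small $\varepsilon$. Fix such an $\varepsilon$.

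3. **The open set.** Let $\mathcal U$ be the union of the images of the ball $\|t'-t_\varepsilon\|<\varepsilon^2$ under the dilations that multiply order-$r$ cumulants by $R^r$, for $R>0$. Dilations preserve lines, so localization holds on the open set $\mathcal U$. Let $O$ be the set of interior points of $F^{\rm right}_{m,L}$ that $\Phi^{\rm right}_{m,L}$ maps into $\mathcal U$.

   The shocks $S_j=W_j+Rr_j(N_j-\varepsilon)$ have infinite support, and they have positive fourth cumulant for large $R$. By (I1), their parameter is interior to $F^{\rm right}_{m,L}$. Moreover, $T_L(R^{-1}\sum_ju_jS_j)\to t_\varepsilon$ as $R\to\infty$. So the parameter lies in $O$ for large $R$.

4. **Separation.** By the choice of $\alpha$, localization supplies $m+2$ different terms, none of them horizontal. A reverse representation therefore needs at least $m+3$ terms. ∎

*Proof of Proposition 5.* A nonconstant infinitely divisible law has infinite support. Its convolution powers multiply its cumulant vector by arbitrary positive numbers.

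For the first clause, keep $L+1$ of the terms unchanged. By Carathéodory's theorem for cones, the sum of the other cumulant vectors is a positive combination of at most $q_L$ of them, and convolution powers realize this combination. We obtain a representation on at most $q_L+L+1\le m+1$ lines, none of them horizontal. Lemma 5 adds the horizontal line and enough further lines to reach $m+2$.

For the second clause, put centered Poisson shocks on $u_0,\dots,u_m$ only, and let $t$ be the resulting vector. There are $m+1\ge L+1$ terms. By Lemma 5, every vector in a neighborhood of $t$ has a representation on these lines and the horizontal axis, which is a reverse representation with $m$ middle slots. Now add a sufficiently small centered Poisson shock on $u_{m+1}$. By (I1), this gives an interior point of $F^{\rm right}_{m,L}$. It maps into that neighborhood, and so do all nearby parameters. ∎
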